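# Polynomial Speedups for Decoding and Training Small HMMs on a Preprocessed Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mozes, Weimann and Ziv-Ukelson accelerated Viterbi's algorithm by parsing the observed sequence before the model is known. On a worst-case sequence of length $n$, their method and its successors gain a factor of at most $O(\log n)$ when the number of states is fixed. We raise this factor to a power of $n$. Let $p=k^2+k|\Sigma|$ be the number of parameters of an HMM with $k$ states and alphabet $\Sigma$. Suppose that $0<\varepsilon\le 1/2$ and $p\le\kappa\varepsilon\log n/\log\log n$, where $\kappa>0$ is an absolute constant. After $O(n^{1+\varepsilon})$ preprocessing of an arbitrary sequence, we decode it exactly under any such model in $O(n^{1-\kappa\varepsilon/p})$ time, returning the path as a list of stored pieces. The same bound holds for an iteration of Viterbi training and, at $O(\log n)$-bit precision, for the likelihood and an iteration of Baum-Welch. For a constant alphabet of at least ten letters, the order $\varepsilon/k^2$ of the saving is optimal among methods that concatenate stored paths. We also give an algorithm without preprocessing for $pk^2\le\kappa\log n/\log\log n$. It decodes a sequence given by a grammar of size $g$ in $O(g+n^{1-\kappa/(pk^2)})$ time.

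**Key words:** HMM, Viterbi, dynamic programming, preprocessing, lattice polytopes

## 1 Introduction

Hidden Markov Models (HMMs) are a standard tool for annotating long sequences, and the models are often tiny compared with the data. A chromosome, for instance, may be segmented by a model with two states. The *decoding* problem asks for a most probable sequence of hidden states. Viterbi's algorithm (VA) [18] solves it in $O(nk^2)$ time for $n$ observations and $k$ states. The *training* problem asks for the parameters of the model. Viterbi training and the Baum-Welch algorithm [5] scan the same observations many times, each time with new parameters. Work that depends only on the observations can therefore be shared by many runs.

Mozes, Weimann and Ziv-Ukelson [15] used text compression for this purpose. For a sequence with compression ratio $r$, parsed offline, they obtained speedups of $\Omega(r)$ from byte pair encoding (BPE) and $\Omega(r/\log r)$ from run-length encoding (RLE). From LZ78 parsing they obtained $\Omega(\log n/k)$ on every sequence over a constant alphabet. The journal version, with Lifshits [14], improves the worst-case speedup to $\Theta(\log n)$ by the Four Russians method and adds $\Omega(r/k)$ for general grammars.

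Later progress concerns the dependence on $k$. Cairo, Farina and Rizzi [6] save a factor of $\log k$. Backurs and Tzamos [4] save $2^{\Omega(\sqrt{\log k})}$ when there are few distinct transition probabilities. The truly subcubic min-plus product of Alman and Vassilevska Williams [1] lowers the $k^3$ cost of the matrix products in [14,15]. Jin [12] saves a power of $k$ for the Boolean analogue of decoding. Each of these gains is a constant when $k$ is fixed.

In another direction, Pachter and Sturmfels [16] solve decoding for all parameters at once by computing the Newton polytope of the sequence. Their size bound is a polynomial in $n$ whose degree grows with the model, and is $O(n^{5.25})$ for two states on DNA. To our knowledge, no worst-case speedup beyond $O(\log n)$ was known for fixed $k$ with near-linear preprocessing. We show that a polynomial speedup is possible, even on incompressible sequences.

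**Our results.** Let $X$ be the observed sequence, let $\Sigma$ be its alphabet, and put $p=k^2+k|\Sigma|$. Throughout, $\kappa>0$ is a sufficiently small absolute constant. All our algorithms are deterministic.

1. Let $0<\varepsilon\le1/2$ and $p\le\kappa\varepsilon\log n/\log\log n$. After $O(n^{1+\varepsilon})$ preprocessing of $X$, we decode it exactly under any $k$-state model in $O(n^{1-\kappa\varepsilon/p})$ time (Theorem 1). The path is returned as pointers to stored pieces. For a constant alphabet, the speedups $\Omega(\log n/k)$ of [15] and $\Theta(\log n)$ of [14] become $n^{\Omega(\varepsilon/k^2)}$.
2. Let $pk^2\le\kappa\log n/\log\log n$. Without any offline stage, we obtain a speedup of $\Omega(k^2r)$ on input compressed by BPE, RLE, LZ78 or any grammar, provided that $r\le n^{\kappa/(pk^2)}$. On packed text over a constant alphabet the speedup is $\Omega(k^2\log n)$ (Theorem 2 and Corollary 1).
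3. Under the assumptions of item 1, its bounds hold for an iteration of Viterbi training. For $O(\log n)$-bit probabilities they also hold for the likelihood and for an iteration of Baum-Welch, with inverse-polynomial relative error (Theorem 3).
4. Over ten letters and for fixed $k\ge120$, a method that concatenates paths from a stored set of size $n^{1+\varepsilon}$ needs $n^{1-O(\varepsilon/k^2)}$ pieces in the worst case (Theorem 4). Under the Orthogonal Vectors hypothesis, no method with preprocessing time $O(n^C)$, for a fixed $C$, saves the same power of $n$ for all $k$ (Theorem 5).

Item 1 has two costs relative to [14,15]. Its offline stage is slightly superlinear, which Theorem 4 shows to be necessary for methods of this kind. For a constant alphabet it also needs $k=O(\sqrt{\log n/\log\log n})$, and we claim nothing for larger models. The results are asymptotic, and we report no experiments.

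**Roadmap.** Section 2 fixes the notation. Section 3 reduces decoding to maximizing linear functions over sets of lattice points, and Section 4 gives a data structure for that task. Section 5 treats compressed input without an offline stage. Training is the subject of Section 6, and the lower bounds are in Section 7.

## 2 Preliminaries

A model has transition probabilities $P_{i,j}$ from state $j$ to state $i$, emission probabilities $e_i(\sigma)$, and an initial distribution. Let $\xi\in[0,1]^p$ list the transition and emission probabilities. Their logarithms form the vector $\theta\in(\mathbb R\cup\{-\infty\})^p$ of *scores*. Decoding does not require probabilities to sum to one, so for decoding we allow any such $\theta$. Logarithms are in base two.

A *path* for a string $W=w_1\cdots w_m$ is a sequence of states $\pi=s_0,s_1,\dots,s_m$, in which $s_t$ emits $w_t$ for $t\ge1$.

**Definition 1 (Count Vector).** *The count vector $c(\pi)\in\mathbb Z^p$ records how many times $\pi$ uses each transition and each emission.*

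The coordinates of $c(\pi)$ lie between $0$ and $m$, and their sum is $2m$. Apart from the initial distribution, a path with count vector $c$ has probability $\xi^c=\prod_a\xi_a^{c_a}$ and score $\langle c,\theta\rangle$. Here $0^0=1$ and $0\cdot(-\infty)=0$.

**The Viterbi Algorithm.** Let $M_{i,j}(W)$ be the best score of a path for $W$ from $j$ to $i$, and let $v_0$ be the vector of initial scores. For any partition $X=W_1\cdots W_m$, define
$$v_t[i]=\max_j\{M_{i,j}(W_t)+v_{t-1}[j]\}.\tag{1}$$
The optimal score of $X$ is the largest entry of $v_m$. Given the matrix, one application of (1) is a *Viterbi step* and takes $O(k^2)$ time. Tracing the maximizers back gives the states of an optimal path at the boundaries of the $W_t$. VA is the case in which every $W_t$ is a letter.

**The model of computation.** We use a RAM with $\Theta(\log n)$-bit words. As in VA, scores are added and compared at unit cost, and we do nothing else with them. Our algorithms use an integer block length $\ell$ satisfying
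$$2\le\log n\le\ell\le n^{1/p}.\tag{2}$$
Thus $p\le p\log\ell\le\log n\le\ell$, and an integer of magnitude $\ell^{O(p)}$ occupies $O(1)$ words. We write $Q=\{0,\dots,\ell\}^p$.

## 3 Exploiting Repeated Count Vectors in the Decoding Stage

Let $S_{i,j}(W)$ be the set of count vectors of all paths for $W$ from $j$ to $i$. Its convex hull is a Newton polytope in the sense of [16].

**Observation 1.** *If $1\le|W|\le\ell$, then $S_{i,j}(W)$ is a nonempty subset of $Q$ that does not depend on the scores, and*
$$M_{i,j}(W)=\max\{\langle c,\theta\rangle: c\in S_{i,j}(W)\}.$$

Substrings much longer than $\log n$ need not repeat in $X$. However, the paths of all blocks of length $\ell$ share the same $(\ell+1)^p$ count vectors. This lets us take $\ell$ to be a power of $n$.

We first replace the scores by small integers. For a nonnegative integer vector $c$, let $z(c)$ be the sum of its coordinates whose score is $-\infty$. Let $s(c)$ be the total score of the other coordinates. Write $c\prec c'$ if the tuple $(-z(c),s(c),c_1,\dots,c_p)$ is lexicographically smaller than that of $c'$. This total order is invariant under translation, and $c\prec c'$ implies $\langle c,\theta\rangle\le\langle c',\theta\rangle$.

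The next lemma is a brute-force version of the weight reduction of Frank and Tardos [10].

**Lemma 1.** *Let $H=\ell^{2p+2}$. Given $\theta$, in $\ell^{O(p)}$ time we can find $\varphi\in\mathbb Z^p$ such that, for all $c,c'\in Q$, we have $|\langle c,\varphi\rangle|\le H$, and $c\prec c'$ if and only if $\langle c,\varphi\rangle<\langle c',\varphi\rangle$.*

*Proof.* Sort $Q$ by $\prec$, and impose $\langle c'-c,\varphi\rangle\ge1$ for every two consecutive elements $c\prec c'$. This system is feasible: combine the linear forms defining $\prec$ with rapidly decreasing positive coefficients, and scale the result up.

The constraint matrix has rank $p$ and integer entries of magnitude at most $\ell$. Polynomial-time linear programming therefore finds a vertex in $\ell^{O(p)}$ time. Multiply the vertex by the absolute determinant of $p$ independent tight constraints. By Cramer's rule, this gives a feasible integer vector with entries of magnitude at most $p!\,\ell^p\le\ell^{2p}$. Hence $|\langle c,\varphi\rangle|\le p\ell^{2p+1}\le H$. □

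**An intuitive exercise.** The order of $Q$ depends only on the position of $\varphi$ among $\ell^{O(p)}$ hyperplanes in $\mathbb R^p$. There are therefore $\ell^{O(p^2)}$ possible orders, by the kind of count that Elizalde and Woods [9] use for inference functions. Storing the best count vectors of every block for every order would allow $\ell=n^{\Theta(\varepsilon/p^2)}$. To reach $n^{\Theta(\varepsilon/p)}$, we must answer all of these queries with only $\ell^{O(p)}$ space per block.

Like the framework of [15], ours has four steps. The first two are offline.

- **(I) Parsing:** cut $X$ into $\lceil n/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. For each block $W$ and all $i,j$, compute $S_{i,j}(W)$ and store one path for each of its elements.
- **(II) Indexing:** prepare each set $S_{i,j}(W)$ for linear maximization queries.
- **(III) Encoding:** given the model, compute $\varphi$ and tabulate $\langle c,\theta\rangle$ on $Q$. Maximize $\langle c,\varphi\rangle$ over each set, and look up the score of the maximizer. By Lemma 1 and Observation 1, this score is $M_{i,j}(W)$.
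- **(IV) Propagation:** apply (1) to the blocks, trace back, and select the corresponding stored path in each block.

## 4 Acceleration via Lattice Polytopes

This section implements step II and proves our main theorem.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $p\le\kappa\varepsilon\log n/\log\log n$. Any $X\in\Sigma^n$ can be preprocessed in $O(n^{1+\varepsilon})$ time and space so that, for any $k$-state model, the optimal score and an optimal path are found in $O(n^{1-\kappa\varepsilon/p})$ time. The path is returned as an array of pointers to stored pieces, from which any of its states can be read in constant time.*

Fix a set $S\subseteq Q$ with at least two points, since a single point needs no data structure. Let $d-1\le p$ be the dimension of its affine hull. All affine functions below are defined on this hull. We measure volumes after projecting onto $d-1$ coordinates, chosen so that the projection is injective on the hull. A full-dimensional simplex with vertices in $S$ then has volume at least $1/(d-1)!$, and $\operatorname{conv}S$ has volume at most $\ell^{d-1}$.

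A query lowers a hyperplane towards $S$. The gap between the hyperplane and the points of $S$ is a positive affine function, and we follow this function through a precomputed graph of approximations. The walk is in the spirit of the ellipsoid hierarchy of Arya, da Fonseca and Mount [2]. Chen, Mao and Zhang [7] also give a structure for linear queries over integer points in a box. Both works take the dimension to be fixed, whereas we need a query time polynomial in the dimension.

**Definition 2 (Close Functions).** *Two affine functions $y,y'$ that are positive on $S$ are $\lambda$-close if $y/\lambda\le y'\le\lambda y$ on $S$.*

### 4.1 Few functions suffice

The following packing bound counts flags of faces. It is a discrete counterpart of the relation between flags and volume in Hilbert geometry studied by Vernicos and Walsh [17].

**Lemma 2.** *Let $U=\ell^{O(p)}$. A family of affine functions with values in $[1,U]$ on $S$, no two of which are 2-close, has at most $\ell^{O(p)}$ members.*

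*Proof.* Let $P=\operatorname{conv}S$. A *flag* is a chain of faces $\emptyset=F_{-1}\subset F_0\subset\dots\subset F_{d-1}=P$ with $\dim F_i=i$.

We first count flags. Triangulate $P$ using its vertices. By the volume bounds, there are at most $(d-1)!\,\ell^{d-1}$ full-dimensional simplices. Every face of $P$ is triangulated by the simplices it contains. Given a flag, we can therefore successively choose simplices $T_0\subset\dots\subset T_{d-1}$ of the triangulation with $T_i\subseteq F_i$ and $\dim T_i=i$. This chain determines the flag, because $F_i=P\cap\operatorname{aff}T_i$. Each full-dimensional simplex contains $d!$ chains. So there are at most $d!\,(d-1)!\,\ell^{d-1}=\ell^{O(p)}$ flags.

For each face $F\ne P$, fix an affine function $h_F$ that is nonnegative on $P$, vanishes on $P$ exactly at $F$, and has maximum $1$ on $P$. We claim that every member $y$ of the family can be written as
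$$y=\sum_{i=-1}^{d-2}\lambda_i h_{F_i},\qquad 0\le\lambda_i\le U,\tag{3}$$
for some flag. To see this, consider a nonzero affine function that is nonnegative on $P$. Its zero set in $P$ is a face $F\neq P$. Subtract the largest multiple of $h_F$ that leaves the function nonnegative at all vertices. The remainder vanishes on $F$ and at another vertex, so its zero set is a strictly larger face. Starting from $y$, repeat until the remainder is zero, and complete the resulting chain to a flag using zero coefficients. Finally, $\lambda_ih_{F_i}\le y\le U$ gives $\lambda_i\le U$.

Cover $[0,U]$ by the interval $[0,1/(2d)]$ and $O(\log(dU))$ intervals whose endpoints have ratio $3/2$. Suppose that $y$ and $y'$ have the same flag in (3), and that their corresponding coefficients lie in the same intervals. Then, on $S$,
$$y\le\tfrac32y'+d\cdot\tfrac1{2d}\le2y',$$
and symmetrically $y'\le2y$. The family therefore has at most $O(\log(dU))^d=\ell^{O(p)}$ members per flag. □

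To compare functions quickly, we evaluate them at only $d$ points. These points form a barycentric spanner, computed by the exchange method of Awerbuch and Kleinberg [3].

**Lemma 3.** *Let $z$ be an affine function with values in $[1,U]$ on $S$. With $O(d\log(\ell U))$ scans of $S$ we can find an affine basis $b_1,\dots,b_d\in S$ with the following property. If $h$ is affine and $|h(b_i)|\le\eta z(b_i)$ for all $i$, then $|h|\le2d\eta z$ on $S$.*

*Proof.* Start with any affine basis in $S$. Suppose that some $c\in S$ has barycentric coordinates $\alpha_1,\dots,\alpha_d$ with $|\alpha_i|z(b_i)>2z(c)$ for some $i$. Replace $b_i$ by $c$. This multiplies the volume of the simplex by $|\alpha_i|$, and so more than doubles $\operatorname{vol}(b_1,\dots,b_d)/\prod_i z(b_i)$. This quantity stays between $U^{-d}/(d-1)!$ and $\ell^{d-1}$, which bounds the number of exchanges. When no exchange is possible, every $c\in S$ satisfies
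$$|h(c)|\le\sum_i|\alpha_i|\,\eta z(b_i)\le2d\eta z(c).\qquad□$$

### 4.2 The data structure

**Lemma 4.** *A nonempty set $S\subseteq Q$ can be preprocessed in $\ell^{O(p)}$ time so that, given $\varphi\in\mathbb Z^p$ with $|\langle c,\varphi\rangle|\le H$ on $Q$, a maximizer of $\langle c,\varphi\rangle$ over $S$ is found in $O(p^4\log\ell)$ time.*

*Proof.* Put $K=(64d)^2$ and $U=8KH$. Call an affine function *admissible* if its values on $S$ lie in $[32d,U]$.

*Construction.* We maintain a list of admissible functions, called *nodes*. Initially it contains only the constant function $2KH$, the *root*. Each node $z$ is processed once, as follows.

Compute a basis $b_1,\dots,b_d$ for $z$ by Lemma 3. Store it together with the integers $w_i=\lfloor z(b_i)/(32d)\rfloor$. Admissibility gives $w_i\ge z(b_i)/(64d)$. For every $q\in\{0,\dots,256d\}^d$, let $y_{z,q}$ be the affine function with $y_{z,q}(b_i)=q_iw_i$. If $y_{z,q}$ is admissible, let $\operatorname{next}(z,q)$ point to a node that is 2-close to it. When there is no such node, append $y_{z,q}$ itself to the list and point to it.

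No two nodes are 2-close, so by Lemma 2 there are $\ell^{O(p)}$ nodes. Each is specified by integer values of size at most $U$ on an affine basis in $S$. Its other values on $S$ are thus rationals with $O(p\log\ell)$ bits. There are $(256d+1)^d=\ell^{O(p)}$ vectors $q$, and each is handled by scanning the nodes and the points of $S$. The construction takes $\ell^{O(p)}$ time.

*Query.* We maintain an integer $\tau$, the function $y(c)=\tau-K\langle c,\varphi\rangle$, and a node $z$. The invariant is
$$64d\le y\le U/2\ \text{ on }S,\qquad y\text{ is 4-close to }z.\tag{4}$$
Initially $\tau=3KH$ and $z$ is the root. Then $2KH\le y\le4KH$, so (4) holds. Repeat the following steps, using the basis and the integers stored at $z$.

1. Compute $\mu=\min_i y(b_i)$. If $\mu<K$, return a point $b_i$ attaining this minimum.
2. Decrease $\tau$ by $\Delta=\lfloor\mu/(64d)\rfloor$, so that $y$ becomes $y'=y-\Delta$.
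3. Set $q_i=\lfloor y'(b_i)/w_i\rfloor$ for all $i$, and move to $\operatorname{next}(z,q)$.

A point returned in step 1 is optimal. Indeed, $\langle c,\varphi\rangle$ is an integer, so a better point $c$ would have $y(c)\le\mu-K<0$, contradicting (4).

Now suppose that $\mu\ge K$, and let $\gamma=\min_S y$. Apply Lemma 3 to the constant function $h=\min_i z(b_i)$ with $\eta=1$. This gives $\min_i z(b_i)\le2d\min_Sz$. By (4),
$$\gamma\le\mu\le32d\gamma,\qquad\text{and hence}\qquad \frac{\gamma}{128d}\le\Delta\le\frac\gamma2.\tag{5}$$
It follows that $y/2\le y'\le y$ on $S$, and that $\min_Sy'\ge\gamma/2\ge\mu/(64d)\ge64d$. So $y'$ satisfies the first part of (4), and $z/8\le y'\le4z$.

In particular, $0\le q_i\le256d$. At each $b_i$, the functions $y_{z,q}$ and $y'$ differ by less than $w_i\le z(b_i)/(32d)$. Lemma 3 yields
$$|y_{z,q}-y'|\le z/16\le y'/2\quad\text{on }S.$$
Thus $y_{z,q}$ is admissible and 2-close to $y'$. The pointer $\operatorname{next}(z,q)$ is therefore defined, and its target is 4-close to $y'$. This restores (4).

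By (5), every round multiplies $\gamma$ by at most $1-1/(128d)$. Since $\gamma$ stays in $[64d,U/2]$, there are $O(d\log U)=O(p^2\log\ell)$ rounds. Each takes $O(p^2)$ time. □

**Time and Space Complexity Analysis (proof of Theorem 1).** Step I is a dynamic program within each block. Its entries are indexed by a position, a first state, a current state and a count vector, and each reachable entry keeps one path. It takes $\ell^{O(p)}$ time per block, as does step II by Lemma 4. The offline stage thus takes $n\ell^{O(p)}$ time and space.

Step III spends $\ell^{O(p)}$ time on Lemma 1 and the table of scores. It then makes $k^2$ queries per block, at a cost of $O(k^2p^4\log\ell)=O(\log^5n)$ per block. This dominates step IV. The decoding time is
$$O\!\left(\frac n\ell\log^5n\right)+\ell^{O(p)}.\tag{6}$$

Let $K_0\ge1$ be an absolute constant that bounds the constants hidden in the exponents of $\ell$, here and in Sections 5 and 6. Take $\kappa=1/(12K_0)$ and $\ell=\lfloor n^{\varepsilon/(K_0p)}\rfloor$. The assumption on $p$ gives $n^{\varepsilon/(K_0p)}\ge\log^{12}n$, so (2) holds. The offline cost is $O(n^{1+\varepsilon})$. Even with $\log^6n$ in place of $\log^5n$, expression (6) is
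$$O(n/\sqrt\ell+\sqrt n)=O(n^{1-\kappa\varepsilon/p}).$$
All blocks but the last have equal length, so a state of the output path is located in constant time. □

## 5 Acceleration via Repeated Matrices

We now drop the offline stage and assume that $X$ arrives compressed. A *grammar* of size $g$ is a list of $g$ symbols. Each symbol is a letter or the concatenation of two earlier symbols, and derives at most $n$ letters. The last symbol derives $X$.

The algorithms of [14,15] reuse a matrix when a substring repeats. We also reuse it when different substrings have the same matrix. This happens often because finitely generated semigroups of tropical matrices have polynomial growth [8]. The proof below includes the simple count that we need.

**Theorem 2.** *Let $pk^2\le\kappa\log n/\log\log n$. Given a $k$-state model and a grammar of size $g$ for $X$, the optimal score and the count vector of an optimal path are found in $O(g+n^{1-\kappa/(pk^2)})$ total time. The path itself can then be written out in $O(n)$ time.*

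*Proof.* Let $\ell=\lfloor n^{1/(2K_0pk^2)}\rfloor$, so that $\ell\ge\lfloor\log^6n\rfloor$. Call a symbol *short* if it derives at most $\ell$ letters, and *long* otherwise.

*Parsing.* We write $X$ as a concatenation of $O(n/\ell)$ short symbols, adding $O(g)$ symbols to the grammar. Similar partitions appear in [11]. Working bottom-up, we mark some long symbols. We also give each long symbol $A$ a factorization $A=LYR$, where $Y$ is marked, $L$ and $R$ are short or empty, and $|L|+|R|\le\ell$.

Suppose that $A$ has one short child $B$ and one long child with factorization $LYR$, and that $|B|+|L|+|R|\le\ell$. Then attach $B$ to $L$ or to $R$, according to its side, using one new symbol. In all other cases, mark $A$ and give it the factorization with $Y=A$ and empty sides.

Start from the factorization of the last symbol. Repeatedly replace a marked symbol by its two children, and its long children by their factorizations. The occurrences of marked symbols form a tree. A leaf accounts for more than $\ell$ letters. A node with one child accounts for more than $\ell$ letters outside that child. These sets of positions are disjoint, and there are fewer binary nodes than leaves. The tree therefore has $O(n/\ell)$ nodes, each of which contributes $O(1)$ short symbols.

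*Encoding.* For $1\le|W|\le\ell$, let the *type* $T(W)$ be the $k\times k$ matrix whose $(i,j)$ entry is the $\prec$-largest element of $S_{i,j}(W)$. Since $\prec$ is invariant under translation,
$$T_{i,j}(WW')=\max_h\{T_{i,h}(W')+T_{h,j}(W)\},\tag{7}$$
where the maximum is taken under $\prec$. There are only $(\ell+1)^{pk^2}$ matrices with entries in $Q$. In $\ell^{O(pk^2)}=O(\sqrt n)$ time we tabulate their score matrices. In the same time we tabulate the product (7), with its maximizers $h$, for every pair whose product has entries in $Q$. The type of each short symbol is then found by one lookup.

*Propagation.* Apply (1) to the $O(n/\ell)$ short symbols, trace back, and add up the selected count vectors. The total time is $O(g+pn/\ell+\sqrt n)$, which is within the stated bound. Inside a short symbol, the stored maximizers recover the path top-down, in constant time per node of its derivation tree. □

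**Corollary 1.** *Let $pk^2\le\kappa\log n/\log\log n$. If $X$ is given by a BPE, RLE or LZ78 encoding of total size $n'$, and $r=n/n'\le n^{\kappa/(pk^2)}$, then its optimal score is found in $O(n')$ time. If $X$ is packed into words and $|\Sigma|\ge2$, the time is $O(n/\log_{|\Sigma|}n)$.*

*Proof.* BPE and LZ78 encodings convert directly into grammars of size $O(n')$. For RLE, create symbols for $\sigma^1,\dots,\sigma^\ell$ for each letter $\sigma$, and cut longer runs. This gives a grammar of size $O(n'+n/\ell+|\Sigma|\ell)$. For packed text, create symbols for all strings of length at most $\frac12\log_{|\Sigma|}n$ and cut $X$ into such strings, as in the Four Russians method. The additive term in Theorem 2 is at most $n/\log n$. □

## 6 The Training Problem

Steps I and II do not depend on the parameters, so one offline stage serves all iterations and all restarts. Under the assumptions of Theorem 1, we show that $I$ iterations cost $O(n^{1+\varepsilon}+In^{1-\kappa\varepsilon/p})$ in total, at logarithmic precision in the case of Baum-Welch.

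### 6.1 Viterbi training

An iteration finds an optimal path and normalizes its transition and emission counts. These counts are the sum of the count vectors selected in step IV. Adding them takes $O(pn/\ell)$ time, so an exact iteration runs within the bound of Theorem 1. Theorem 2 supplies the same counts in its own setting.

### 6.2 Baum-Welch training

A Baum-Welch iteration normalizes the expected count vector of a path drawn from the posterior distribution.

**Theorem 3.** *Let $\varepsilon$ and $p$ be as in Theorem 1, and let $\beta=O(\log n)$ be a positive integer. After $O(n^{1+\varepsilon})$ preprocessing of $X$, the following takes $O(n^{1-\kappa\varepsilon/p})$ time. Given a $k$-state model whose probabilities are multiples of $2^{-\beta}$, compute the likelihood of $X$ and, if it is positive, all expected counts, each with relative error at most $2^{-\beta}$.*

In place of a maximum, each block now contributes a polynomial in $\xi$. We approximate it by a short Taylor expansion. We then evaluate the expansion from tables modulo small primes, following Kedlaya and Umans [13].

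**Lemma 5.** *Let $F(\xi)=\sum_{c\in Q}N_c\xi^c$ have degree at most $2\ell$ and nonnegative integer coefficients of $\ell^{O(1)}$ bits, and let $\beta=O(\log n)$. After $\ell^{O(p)}$ preprocessing, $F$ can be evaluated with relative error at most $2^{-\beta}$, in $O(\log^4n)$ time, at any $\xi\in[0,1]^p$ whose coordinates are multiples of $2^{-\beta}$.*

*Proof.* Let $\bar\xi_a$ be $\xi_a$ truncated to its first $1+\lceil\log2\ell\rceil$ significant bits. Then
$$\xi_a=\bar\xi_a\left(1+\frac{u_a}{2\ell}\right),\qquad 0\le u_a<1,$$
where we set $u_a=0$ if $\xi_a=0$. There are $O(\beta\ell)^p$ possible vectors $\bar\xi$, and we preprocess each of them.

If $F(\bar\xi)=0$ then $F(\xi)=0$, because the two vectors have the same zero coordinates. Otherwise, $G(u)=F(\xi)/F(\bar\xi)$ is a convex combination of the polynomials $\prod_a(1+u_a/(2\ell))^{c_a}$. So $G(u)\ge1$, and $G$ has at most $|Q|$ terms. Its coefficients are nonnegative, and those of total degree $j$ sum to at most $\binom{2\ell}{j}(2\ell)^{-j}\le1/j!$.

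Put $D=\beta+\lceil\log|Q|\rceil+4=O(\log n)$. We make three approximations.

- Discarding the terms of degree above $D$ loses at most $2^{1-D}$.
- Rounding the coefficients down to multiples of $2^{-D}$ loses at most $|Q|2^{-D}$.
- Rounding $u$ down to multiples of $2^{-D}$ loses at most $2^{-D}\sum_j j/j!<3\cdot2^{-D}$.

The total loss is at most $2^{-\beta-1}$. The approximate value equals $2^{-D-D^2}\widetilde G(\lfloor2^Du\rfloor)$ for an integer polynomial $\widetilde G$ determined by $\bar\xi$. The value of $\widetilde G$ here lies between $0$ and $3\cdot2^{D+D^2}$.

By Chebyshev's estimate, the primes up to some $O(D^2)$ have a product exceeding this bound. For each such prime $q$, tabulate $\widetilde G\bmod q$ on $\{0,\dots,q-1\}^p$. Also store $F(\bar\xi)$ as a floating-point number with $\beta+O(1)$ significant bits. For large $n$ we have $\beta,D\le\ell^2$, so the preprocessing takes $\ell^{O(p)}$ time with an absolute constant in the exponent.

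A query makes one lookup per prime, each in $O(p)$ time. It recovers the value of $\widetilde G$ by Chinese remaindering in $O(D^4)$ time, scales it, and multiplies by the stored value of $F(\bar\xi)$. □

*Proof of Theorem 3.* Cut $X$ into blocks $W_1,\dots,W_m$ as in Theorem 1. For every block and every parameter $a$, define matrices of polynomials
$$F^t_{i,j}(\xi)=\sum_\pi\xi^{c(\pi)},\qquad F^{t,a}_{i,j}(\xi)=\sum_\pi c_a(\pi)\,\xi^{c(\pi)},$$
where $\pi$ ranges over the paths for $W_t$ from $j$ to $i$. Their coefficients are at most $\ell k^\ell$, and the counting version of step I computes them. Preprocess every entry by Lemma 5, with a precision $\beta'\ge\beta$ chosen below.

Let $f_0$ be the initial distribution and $b_m$ the all-ones row vector. Compute the forward and backward vectors $f_t=F^tf_{t-1}$ and $b_{t-1}=b_tF^t$. The likelihood is $Z=b_mf_m$. Counts add up over blocks, so the expected count of parameter $a$ is
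$$\frac1Z\sum_{t=1}^m b_tF^{t,a}f_{t-1}.$$

We use floating-point numbers with $\beta'$ significant bits, and their exponents fit in $O(1)$ words. Only nonnegative numbers are added, multiplied and divided. Each term of a result is affected by $O(nk)$ approximations and roundings. The relative error is therefore $O(nk2^{-\beta'})$, and some $\beta'=\beta+O(\log n)$ suffices.

Each block needs $(p+1)k^2$ evaluations, which take $O(\log^6n)$ time together. The choice of $\ell$ in Section 4 gives the claimed bounds. □

## 7 Lower Bounds

Both lower bounds use a weighted automaton determined by a real $m\times m$ matrix $z$. Its ten letters are $\mathtt a,\mathtt b,\mathtt c,\mathtt d,\mathtt s,\mathtt g,\mathtt r,\mathtt e,\mathtt 0,\mathtt 1$. Its states are $u_0,\dots,u_{m-1}$, $t_0,\dots,t_{m-1}$, *pre*, *post*, *start* and *end*. The transitions are as follows, and have weight zero unless stated otherwise.

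- On $\mathtt a$, move from $u_i$ to $u_{i+1}$, or from $t_j$ to $t_{j-1}$, when the target exists.
- On $\mathtt b$, move from any $u_i$ to any $t_j$, with weight $2z_{ij}$.
- On $\mathtt c$, move from $t_0$ to $u_0$. On $\mathtt d$, stay at $u_0$, with weight $-1$.
- On $\mathtt s$, move from *pre* to $u_0$, or from $u_0$ to *post*. On $\mathtt g$, move from *post* to *pre*.
- On $\mathtt r$, move from *start* to *pre*, or from *pre* to *end*.
- The states *pre* and *post* loop on $\mathtt a,\mathtt b,\mathtt c,\mathtt d,\mathtt s,\mathtt 0,\mathtt 1$. The state *start* loops on every letter except $\mathtt e$, and *end* loops on every letter.

This automaton is simulated by an HMM with $20m+40$ states $(q,\sigma)$, where $(q,\sigma)$ emits only $\sigma$. The transition from $(q,\sigma)$ to $(q',\sigma')$ scores the weight of the move from $q$ to $q'$ on $\sigma'$, or $-\infty$ if there is no such move. Paths of finite score correspond to runs of the automaton. Unreachable states can be added to obtain any larger $k$. The scores can also be normalized without changing the optimal paths: subtract a constant from all transition scores, and send the remaining probability to one new state that emits a new letter.

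An *item* is a string $I_{ij}(x,y)=(\mathtt a^i\,\mathtt b\,\mathtt a^j\,\mathtt c)^x\,\mathtt d^y$. It has exactly one run from $u_0$, which returns to $u_0$ with weight $2xz_{ij}-y$. A *group* is a string $\mathtt sI_1\mathtt sI_2\cdots\mathtt sI_h\mathtt{sg}$, where $I_1,\dots,I_h$ are items.

**Observation 2.** *A run on a group that begins at pre chooses exactly one item, collects the weight of that item, and ends at pre. Every item can be chosen.*

### 7.1 Dictionaries of paths

A *piece* is a string together with a path for it. A set of pieces is a *path dictionary of ratio $\ell$* for $X$ if, for every $k$-state model, some optimal path for $X$ is a concatenation of at most $\lceil n/\ell\rceil$ of its pieces. Pieces may have any length, and may be used at any occurrence of their strings. Step I builds such a dictionary with $n\ell^{O(k^2)}$ pieces when the alphabet is constant.

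**Theorem 4.** *Fix $k\ge120$ and let $m=\lfloor k/20\rfloor-2$. There are arbitrarily long sequences over ten letters for which, whenever $\log^2n\le\ell\le n$, every path dictionary of ratio $\ell$ has $\Omega(n\ell^{m^2/16})$ pieces. The hidden constant depends on $k$.*

*Proof.* For a positive integer $V$, let $R_V$ consist of one group for each pair $(i,j)$, with the items $I_{ij}(vV,v^2)$ for $v=0,\dots,V$. Then $|R_V|=O(V^3)$. Item $v$ has weight $(Vz_{ij})^2-(Vz_{ij}-v)^2$. So if $z_{ij}\in[0,1]$, an optimal run chooses an item with $|Vz_{ij}-v|\le1/2$.

Let $N$ be a large power of two. For $1\le s\le N$, let $V_s$ be the largest power of two whose fourth power divides $s$. *Unit* $s$ consists of a tag, which is $s$ written with $1+\log N$ binary digits, followed by $R_{V_s}$. Let $X$ be the concatenation of the units, and let *pre* be the initial state. Since $\sum_sV_s^3\le2N$, we have $n=\Theta(N\log N)$.

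Consider an optimal path made of at most $\lceil n/\ell\rceil\le2n/\ell$ pieces. The boundaries between pieces cut at most $n/\ell\le N/4$ units. Put $\Lambda=N\ell/(8n)$. Pieces that contain fewer than $\Lambda$ whole units together contain at most $N/4$ whole units. So at least $N/2$ units lie in *large* pieces, those containing at least $\Lambda$ whole units.

Now draw $z$ uniformly from $[0,1]^{m\times m}$. Fix a large piece of the dictionary, and let $\lambda$ be its number of whole units. It contains a tag, so it can be used at only one position. One of its $\lambda$ consecutive units has $V_s>\lambda^{1/4}/2$. The piece fixes the choices in that unit, so it lies on an optimal path only if every $z_{ij}$ falls in a particular interval of length $1/V_s$. The expected number of whole units that it contributes is therefore at most
$$\lambda\,(2\lambda^{-1/4})^{m^2}\le2^{m^2}\Lambda^{1-m^2/4}.$$
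Hence the dictionary has $\Omega(N\Lambda^{m^2/4-1})$ pieces.

Since $\ell\ge\log^2n$, we have $\Lambda=\Omega(\sqrt\ell)$ and $N=\Omega(n/\sqrt\ell)$. The number of pieces is thus $\Omega(n\ell^{m^2/8-1})$, and $m^2/8-1\ge m^2/16$ because $m\ge4$. □

On these sequences, a dictionary of linear size has ratio below $\log^2n$ for large $n$. For fixed $\varepsilon>0$, a dictionary of size $n^{1+\varepsilon}$ has ratio $n^{O(\varepsilon/k^2)}$. This matches Theorem 1 up to the constant in the exponent.

### 7.2 General algorithms

The Orthogonal Vectors problem asks whether two sets $A,B$, each of $N$ Boolean vectors, contain a pair $x\in A$, $y\in B$ with no common 1. The Orthogonal Vectors hypothesis says that for every $\delta'>0$ there is a constant $a$ such that the problem in dimension $a\log N$ has no $O(N^{2-\delta'})$-time algorithm. It follows from the Strong Exponential Time Hypothesis [19].

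**Theorem 5.** *Assume the Orthogonal Vectors hypothesis. For all $0<\delta<1$ and $C\ge1$ there is a constant $k$ with the following property. No word-RAM algorithm preprocesses every sequence over ten letters in $O(n^C)$ time and then computes its optimal score in $O(n^{1-\delta})$ time for every $k$-state model whose finite scores are $O(\log n)$-bit integers.*

*Proof.* Suppose that, for some $\delta$ and $C$, such an algorithm exists for every $k$. Take an instance of dimension $a\log N$, and choose a constant $m$ with $3a/m^2\le\delta/(4C)$. Cut every vector into $m^2$ parts of equal length, padding with zeros. Read each part as an integer in $\{0,\dots,V-1\}$, where $V\le2N^{a/m^2}$.

For $x\in A$, let $f_{ij}(v)$ be $1$ if $v$ and part $(i,j)$ of $x$ have a common 1, and $0$ otherwise. Let $R_x$ consist of one group for each $(i,j)$, with the items $I_{ij}(v,v^2+f_{ij}(v))$ for $0\le v<V$. Its length is $O(V^3)$.

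For $y\in B$, let $z_{ij}$ be part $(i,j)$ of $y$. Item $v$ then has weight $z_{ij}^2-(z_{ij}-v)^2-f_{ij}(v)$, and the maximum over $v$ is $z_{ij}^2-f_{ij}(z_{ij})$. The best run on $R_x$ from *pre* thus has weight at most $\sum_{i,j}z_{ij}^2$, with equality exactly when $x$ and $y$ are orthogonal.

We absorb the preprocessing time by the standard splitting argument. Partition $A$ into $O(N/G)$ sets of at most $G=\lceil N^{1/(2C)}\rceil$ vectors. For each set $\{x_1,\dots,x_h\}$, preprocess the sequence
$$\mathtt rR_{x_1}\mathtt rR_{x_2}\cdots\mathtt rR_{x_h}\mathtt{re},$$
whose length is $O(GV^3)=O(G^{1+\delta/2})$. A run from *start* must reach *end* before the last letter, so it collects the weight of exactly one $R_x$. One query therefore decides whether a given $y$ is orthogonal to some vector of the set.

Querying every set with every $y\in B$ takes total time
$$O\!\left(\frac NG\left(G^{C(1+\delta/2)}+NG^{(1+\delta/2)(1-\delta)}\right)\right)=O\!\left(N^{7/4}+N^{2-\delta/(4C)}\right).$$
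The exponent does not depend on $a$, which contradicts the hypothesis. □
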